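# Density estimation by smoothed maximum likelihood in the bivariate uniform deconvolution model

Claude

*Autonomous unpublished manuscript*

A sample from a density in the plane is observed after addition of noise that is uniform on the unit square. We estimate the density by smoothing the nonparametric maximum likelihood estimator (MLE) with a kernel. Suppose that the support is a rectangle with sides parallel to the axes, on which the density is Hölder continuous and bounded away from zero. We prove that the estimator is asymptotically normal at every interior point off finitely many lines. The bandwidth must lie between $n^{-1/6}$ and $n^{-1/12}$, up to logarithmic factors. This range includes the order $n^{-1/10}$ that is optimal for twice differentiable densities. The limit variance is explicit and equals the Cramér–Rao bound for the smoothed density. In higher dimensions we obtain the underlying linear approximation in $L_1$.

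*Key Words and Phrases:* deblurring, maximum likelihood, kernel estimator, asymptotic distribution, mean value inequality.

## 1 Introduction

For incomplete data on the real line, much is known about the nonparametric MLE. Sometimes it is the slope of a convex minorant. Even when it is not, its jump points are ordered, and the likelihood equations can be summed from one jump to the next. This leads to normal limits for smoothed versions of the MLE; see GROENEBOOM and JONGBLOED (2014).

In the plane both devices are lost. For multivariate current status data, GAO and WELLNER (2013) obtained the global Hellinger rate $n^{-1/3}$, up to logarithms. GROENEBOOM (2013) found a limit law for a plug-in estimator in the bivariate model, but left the local behavior of the MLE and of the smoothed MLE open.

The same difficulty arises in uniform deconvolution. ROY CHOUDHURY (1998) considered deblurring a picture by computing the MLE of the hidden distribution and convolving it with a kernel. This motivated GROENEBOOM and JONGBLOED (2003), who proved asymptotic normality of the procedure in dimension one. Their variance was simplified in GROENEBOOM and JONGBLOED (2025). For two dimensions, the setting of the application, the limit results we know concern inversion estimators. Extending work of VAN ES (2011), BENEŠOVÁ, VAN ES and TEGELAAR (2011) combine four inversion formulas with estimated weights. Such estimators can take negative values.

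We derive the limit distribution of the smoothed MLE in two dimensions, for a positive Hölder density on a rectangle and for the points and bandwidths described in the abstract. The estimator is a probability density and uses neither weights nor knowledge of the rectangle. Nevertheless, it is asymptotically equivalent to the best inversion estimator available to someone who knows the true sampling density. Although the MLE need not be unique, the result holds for every maximizer.

The proof works with the gradient function $V$ of the likelihood, which is nonnegative and vanishes on the support of the MLE (LINDSAY, 1983). In the current status model, $V$ corresponds to the gap between a cumulative sum diagram and its convex minorant. What we need is therefore an analogue of the theorem of KIEFER and WOLFOWITZ (1976). It is not hard to show that the integral of $V$ is of order $n^{-2/3}$, up to logarithms. The main task is to show that this integral cannot concentrate near a given point.

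For this we borrow the sweeping of mass and the mean value inequality from potential theory. Sweeping the mass of a strip to its two sides shows that averages of $V$ over strips are almost monotone in the width. For rectangles, the same operation creates negative mass at the corners. We compensate for it by a product of two local marginals of the MLE, which is a positive measure.

## 2 Uniform deconvolution

We work in dimension $d$ until $d=2$ is needed. We observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all variables on the right are independent, $X_i$ has law $\mu_0$, and $Y_i$ is uniform on $[0,1)^d$. Boxes always have sides parallel to the axes.

For a finite signed measure $\nu$ with compact support, put $F_\nu(x)=\nu((-\infty,x])$ and

$$g_\nu(z)=\nu((z-\mathbf 1,z])=\sum_{j\in\{0,1\}^d}(-1)^{|j|}F_\nu(z-j).\tag{1}$$

This relation is inverted by

$$F_\nu(x)=\sum_{j\in\{0,1,2,\dots\}^d}g_\nu(x-j).\tag{2}$$

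The observations have density $g_0=g_{\mu_0}$, law $G_0$ and empirical measure $\mathbb G_n$. We write $F_0=F_{\mu_0}$, and assume throughout:

**(F)** The measure $\mu_0$ has a density $f_0$ that vanishes outside $S=\prod_i[0,M_i]$, and is bounded and bounded away from zero on $S$.

Then $g_0$ is Lipschitz and vanishes outside $S^+=\prod_i[0,M_i+1]$. On $S^+$ we have

$$g_0(z)\asymp\prod_i\gamma_i(z_i),\qquad \gamma_i(z_i)=\min(z_i,M_i+1-z_i).\tag{3}$$

We call an interior point $t$ of $S$ *regular* if $t_i\not\equiv0$ and $t_i\not\equiv M_i\pmod 1$ for every $i$. The same restriction occurs in GROENEBOOM and JONGBLOED (2003). Fix a compact set $T$ of regular points. Choose $\rho_0\in(0,1/8)$ such that $t_i+\mathbb Z$ has distance at least $4\rho_0$ from $\{0,M_i\}$, for all $i$ and all $t\in T$. For $t\in T$ and $b\in(0,\rho_0]^d$ define

$$\mathcal I=(t+\mathbb Z^d)\cap S,\qquad \mathcal J=(t+\mathbb Z^d)\cap S^+,\qquad R_b=\mathcal J+\prod_i[-b_i,b_i).$$

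We write $R_h$ if all $b_i$ equal $h$. By (3), $g_0$ is bounded away from zero on $R_{\rho_0}$.

Positive constants $c$ and $C$ may change from line to line. They may depend on $f_0$, $T$ and the smoothing kernel, but not on $n$, the bandwidth, the point $t\in T$ or the choice of MLE. We take $n$ large and put

$$\ell=\log n,\qquad \epsilon=\ell^{4d}n^{-2/3}.$$

## 3 The nonparametric maximum likelihood estimator

An MLE $\hat\mu$ maximizes $\int\log g_\mu\,d\mathbb G_n$ over all probability measures on $\mathbb R^d$. It exists, because only the masses of finitely many sets matter. Almost surely, a box $(Z_i-\mathbf 1,Z_i]$ containing a point $x$ also contains the projection of $x$ on $S$. Projecting an MLE on $S$ therefore gives an MLE with the same restriction to the interior of $S$. So we may assume that $\hat\mu(S)=1$. We write

$$\hat F=F_{\hat\mu},\qquad \hat g=g_{\hat\mu},\qquad e=\hat F-F_0,\qquad y=\hat g-g_0 .$$

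The gradient function is

$$V(x)=1-\int\frac{1\{z-\mathbf 1<x\le z\}}{\hat g(z)}\,d\mathbb G_n(z),\qquad x\in S,\tag{4}$$

and we set $V=0$ outside $S$. Differentiating the log likelihood in the direction of a point mass gives $V\ge0$. Since $\int V\,d\hat\mu=0$, we have $V=0$ almost everywhere with respect to $\hat\mu$. For a finite signed measure $\nu$ on $S$,

$$\int V\,d\nu=\nu(S)-\int\frac{g_\nu}{\hat g}\,d\mathbb G_n=\int\frac{g_\nu\,y}{\hat g}\,dz-\int\frac{g_\nu}{\hat g}\,d(\mathbb G_n-G_0).\tag{5}$$

We use the second form only if $\hat g$ is bounded away from zero where $g_\nu\neq0$.

One inequality will handle all empirical process terms. Say that a function has *variation at most $L$* on a box if it coincides there with $F_\nu$, for some $\nu$ of total variation $\|\nu\|\le L$. By (1), $g_\nu$ has variation at most $2^d\|\nu\|$.

**LEMMA 1.** *Let $\Psi$ be a bounded Lipschitz function on a subset of $\mathbb R^2$. There is a constant $C$ such that, with probability tending to one,*

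$$\Big|\int\varphi\,d(\mathbb G_n-G_0)\Big|\le\frac1\ell\int\varphi^2dG_0+C\ell^{3d}\Big\{\frac{(s^2L^2G_0(E))^{1/3}}{n^{2/3}}+\frac1n\Big\}\tag{6}$$

*simultaneously for all $\varphi=s\,\Psi(H_1,H_2)1_E$. Here $E\subset S^+$ is a box, $0<s\le1$, $1\le L\le n^{d+1}$, and $H_1,H_2$ have variation at most $L$ on $E$.*

PROOF. We use three known facts.

(a) The distribution functions on $[0,1]^d$ can be covered by $\exp\{Cr^{-1}\log^{2d-2}(2+1/r)\}$ brackets of size $r$ in $L_2([0,1]^d)$. See GAO (2013), and for $d=1$, Theorem 2.7.5 in VAN DER VAART and WELLNER (1996).

(b) Consider a uniformly bounded class of functions with $L_2(G_0)$-norms at most $r$. Let $J=\int_0^r\{1+\log N_{[\,]}(u)\}^{1/2}du$ be its bracketing integral, and let $W$ be the supremum of $|\int\varphi\,d(\mathbb G_n-G_0)|$ over the class. Then $\mathbb EW\le C\{Jn^{-1/2}+J^2/(nr^2)\}$ (Lemma 3.4.2 in the same book).

(c) With probability at least $1-\exp(-x)$, we have $W\le2\mathbb EW+C\{r(x/n)^{1/2}+x/n\}$ (BOUSQUET, 2002).

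With probability tending to one, no coordinate slab of the grid with mesh $n^{-2}$ contains three observations. At a cost $O(1/n)$ we may therefore replace $E$ by the largest grid box inside it. We may also take $L$ to be a power of two.

First let $s=1$, and put $D=LG_0(E)^{1/2}$. By (3), $G_0$ is comparable on $E$ to a product measure. Quantile transformations of the coordinates and (a) give $J\le r+C\ell^{d-1}(Dr)^{1/2}$ for $r\ge r_0=\max\{(D/n)^{1/3},n^{-1/2}\}$. Apply (b) and (c) with $x=C\ell$, and take a union bound over the polynomially many choices of $E$, $L$ and dyadic $r$. This yields

$$W\le C\ell^{2d}\{(Dr/n)^{1/2}+rn^{-1/2}\}.$$

Since the $L_2(G_0)$-norm satisfies $\|\varphi\|\le CD$, it follows that

$$\Big|\int\varphi\,d(\mathbb G_n-G_0)\Big|\le C\ell^{2d}\{(D\|\varphi\|/n)^{1/2}+(D/n)^{2/3}+1/n\}.$$

Multiplication by $s\le1$ gives the same inequality for general $s$, with $sD$ in place of $D$. Young's inequality now gives (6). □

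The first part of the next lemma is the basic inequality for convex models (VAN DE GEER, 2000), with the term involving $V$ retained. Its Hellinger bound is of the type obtained by GAO and WELLNER (2013).

**LEMMA 2.** *With probability tending to one, every MLE satisfies*

$$\int V\,d\mu_0+\int\frac{y^2}{\hat g+g_0}\,dz+\int\frac{y^2}{\hat g(\hat g+g_0)}\,d\mathbb G_n\le C\epsilon .\tag{7}$$

*Moreover, for $\epsilon^{1/2}\le\lambda\le\max_iM_i+1$ and every box $E\subset S$ lying within distance $\lambda$ of one face of $S$,*

$$|(\hat\mu-\mu_0)(E)|\le C\lambda\,(\epsilon^{1/2}/\lambda)^{1/(d+1)}.\tag{8}$$

*In particular, $\int y^2\le C\epsilon$, $\sup|y|\le C\epsilon^{1/(2d+2)}$, and $\hat g\ge c$ on $R_{\rho_0}$.*

PROOF. Let $q=2y/(\hat g+g_0)$. Then

$$\frac y{\hat g}=q-\frac{y^2}{\hat g(\hat g+g_0)},\qquad \int q\,dG_0=-\int\frac{y^2}{\hat g+g_0}.$$

Since $\int V\,d\mu_0=\int y/\hat g\,d\mathbb G_n$, the left side of (7) equals $\int q\,d(\mathbb G_n-G_0)$.

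The set where some $\gamma_i(z_i)<1/n$ has $G_0$-measure $O(n^{-2})$, and with probability tending to one it contains no observation. Divide the rest of $S^+$ dyadically into $O(\ell^d)$ boxes $E$ on which $g_0$ is of the order of the volume $|E|$. On such a box, $q$ is a fixed bounded Lipschitz function of $\hat g/|E|$ and $g_0/|E|$. Lemma 1 applies with $s=1$ and $L=C/|E|$, so that $L^2G_0(E)\le C$. Summing over the boxes and using $\int q^2dG_0\le4\int y^2/(\hat g+g_0)$ gives (7).

For (8), by symmetry we need only consider the face $x_1=0$. Let $I=\int_{z_1\le2\lambda}|y|$. By (3), (7) and the Cauchy–Schwarz inequality, $I^2\le C\epsilon(\lambda^2+I)$, so $I\le C\lambda\epsilon^{1/2}$. By (2), a bound of the same order holds for the integral of $|e|$ over $\{x_1\le2\lambda,\ x_i\le M_i+1\text{ for }i>1\}$.

On this set, $F_0$ has Lipschitz constant $C$ in $x_1$ and $C\lambda$ in the other variables. Suppose that $|e(x)|=\lambda\omega$ at some $x\in S$ with $x_1\le\lambda$. Since $\hat F$ is monotone, $|e|\ge\lambda\omega/2$ on a box with vertex $x$ and volume $c\lambda(\omega\wedge1)^d$. Hence $\omega(\omega\wedge1)^d\le C\epsilon^{1/2}/\lambda$, which proves (8). □

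From now on we work on the event where Lemma 2 holds, and where Lemma 1 holds for the finitely many functions $\Psi$ used below. The remaining estimates for the MLE are deterministic.

## 4 Inverse kernel density estimation

In this section we construct the linear estimator with which the smoothed MLE will be compared. For the kernel we assume:

**(K)** $K$ is a probability density supported by $[-1,1]^d$, with $K(-u)=K(u)$. Its weak derivatives $\partial^\beta K$, $\beta\in\{0,1,2\}^d$, are bounded.

A product of biweight kernels is an example. Let $h\le\rho_0$ and put

$$K_h(u)=h^{-d}K(u/h),\qquad \mathcal D=\partial_1\cdots\partial_d,\qquad \psi(u)=(\mathcal DK_h)(-u).$$

Define $B:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal J}$ by $(B\xi)_z=\sum_{j\in\{0,1\}^d}(-1)^{|j|}\xi_{z-j}$, where $\xi$ is zero outside $\mathcal I$. This map is injective, by the summation in (2). Let $\Gamma=\operatorname{diag}(g_0(z):z\in\mathcal J)$, let $1_t$ be the unit vector at $t$, and put

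$$\xi=(B^{\mathsf T}\Gamma^{-1}B)^{-1}1_t,\qquad \tau=\Gamma^{-1}B\xi,\qquad v(t)=\xi_t=\sum_{z\in\mathcal J}\tau_z^2\,g_0(z)>0.\tag{9}$$

These quantities are bounded uniformly in $t\in T$. The vector $\tau$ is the least squares solution of $B^{\mathsf T}\tau=1_t$, in the sense that it minimizes $\sum\tau_z^2g_0(z)$. We define

$$\theta(x)=\sum_{z\in\mathcal J}\tau_z\,\psi(x-z),\qquad \tilde f_{n,h}(t)=\int\theta\,d\mathbb G_n.\tag{10}$$

The weights depend on $g_0$, so this estimator serves only as a benchmark.

We also need the signed measure $\nu_h$ with $F_{\nu_h}(x)=\sum_{p\in\mathcal I}\xi_p\psi(x-p)$. It has total mass zero, and its density is bounded by $Ch^{-3d}1_{R_h\cap S}$. By (1) and (9),

$$g_{\nu_h}(z+u)=g_0(z)\,\theta(z+u),\qquad z\in\mathcal J,\quad u\in[-h,h]^d,\tag{11}$$

and $g_{\nu_h}$ vanishes elsewhere.

**THEOREM 1.** *Assume* (F) *and* (K), *let $t$ be regular, and put*

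$$\sigma^2(t)=v(t)\int(\mathcal DK)^2du.\tag{12}$$

(i) *For every finite signed measure $\mu$ on $S$ we have $\int\theta g_\mu\,dz=\int K_h(t-x)\,d\mu(x)$.*

(ii) *If $h\downarrow0$ and $nh^d\to\infty$, then*
$$(nh^{3d})^{1/2}\{\tilde f_{n,h}(t)-K_h*f_0(t)\}\xrightarrow{d}N(0,\sigma^2(t)).$$

(iii) *Suppose that an estimator is unbiased for $K_h*f(t)$ at all densities $f$ satisfying* (F). *Then its variance at $f_0$ is at least $\{1+O(h)\}\sigma^2(t)/(nh^{3d})$.*

PROOF. Insert (1) in $\int\theta g_\mu$. If a lattice point $p$ is not in $\mathcal I$, then $F_\mu(p+u)$ is constant in one of the variables $u_i\in[-h,h]$. Such points do not contribute, since $\int\psi\,du_i=0$. As $B^{\mathsf T}\tau=1_t$, what remains is $\int\psi(u)F_\mu(t+u)\,du$. Integration by parts gives (i).

We have $|\theta|\le Ch^{-2d}$, $\int\theta\,dG_0=O(1)$ and $\int\theta^2dG_0=h^{-3d}\{\sigma^2(t)+O(h)\}$. So (ii) follows from Lindeberg's theorem.

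Along the line $\mu_0+a\nu_h$, the derivative of the estimand with respect to $a$ is $\xi_t\int\psi^2=h^{-3d}\sigma^2(t)$. By (11), the Fisher information at $a=0$ is $nh^{-3d}\{\sigma^2(t)+O(h)\}$. The Cramér–Rao inequality gives (iii). □

EXAMPLE. For $d=1$ we find $v(t)=F_0(t)\{1-F_0(t)\}$. For $d=2$, the kernel of $B^{\mathsf T}$ consists of the additive tables, and hence

$$v(t)=\min_{a,b}\sum_{z\in t+\mathbb Z^2}\big(1\{z\le t\}-a(z_1)-b(z_2)\big)^2g_0(z),\tag{13}$$

where the minimum is over functions $a$ and $b$. The estimator based directly on (2) has $a=b=0$ and variance factor $F_0(t)$. At the center of the unit square, with $f_0$ uniform, that factor is $1/4$, whereas $v(t)=1/16$.

Let $p_1,\dots,p_4$ be the probabilities of the four quadrants at $t$. The best combination of the four quadrant formulas, used by BENEŠOVÁ *et al.* (2011), has factor $(\sum_j1/p_j)^{-1}\ge v(t)$. Equality holds exactly when its weights, multiplied by $g_0$, form a table with zero row and column sums. This is the case if $M_1,M_2\le1$, or if the coordinates of $X$ are independent.

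## 5 Density estimation based on the MLE

The smoothed MLE is

$$\hat f_{n,h}(t)=\int K_h(t-x)\,d\hat\mu(x).$$

Its distance to $\tilde f_{n,h}$ will be measured by

$$\Delta_n=n^{-2/3}h^{-2d}+n^{-1/3}h^{1-d}=(nh^{3d})^{-1/2}\big\{(nh^{3d})^{-1/6}+(nh^{3d+6})^{1/6}\big\}.\tag{14}$$

In statements about limit distributions, $\hat\mu$ is any measurable choice of MLE. Our main result is the following.

**THEOREM 2.** *Let $d=2$ and assume* (F) *and* (K). *Suppose that $f_0$ is Hölder continuous on $S$ with exponent $\alpha\in(0,1]$, and put $A=50/\alpha$.*

(i) *Let $T$ be a compact set of regular points. With probability tending to one, for every MLE and all $h\in[\ell^An^{-1/6},\rho_0]$,*

$$\sup_{t\in T}|\hat f_{n,h}(t)-\tilde f_{n,h}(t)|\le\ell^A\Delta_n.\tag{15}$$

(ii) *If $\ell^{-6A}nh^6\to\infty$ and $\ell^{6A}nh^{12}\to0$, then at every regular point $t$,*

$$(nh^6)^{1/2}\{\hat f_{n,h}(t)-K_h*f_0(t)\}\xrightarrow{d}N(0,\sigma^2(t)),\tag{16}$$

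*where $\sigma^2(t)$ is given by* (12) *and* (13).

(iii) *If $f_0$ is twice differentiable at the regular point $t$, and $h\sim cn^{-1/10}$ with $c>0$, then*

$$n^{1/5}\{\hat f_{n,h}(t)-f_0(t)\}\xrightarrow{d}N(\beta c^2,c^{-6}\sigma^2(t)),$$

*where $\beta=\frac12\sum_{i,j}\partial_i\partial_jf_0(t)\int u_iu_jK(u)\,du$.*

REMARK. By Lemma 2, replacing $g_0$ by $\hat g$ in (13) gives a consistent estimator of $v(t)$. So (16) yields confidence intervals for $K_h*f_0(t)$, and also for $f_0(t)$ if the bias is negligible.

The rate $n^{-1/5}$ cannot be improved uniformly over a $C^2$-neighborhood of $f_0$. To see this, take a smooth $K$ with $\mathcal D^2K(0)\ne0$ and a small $c>0$. The densities of $\mu_0$ and $\mu_0+ch^8\nu_h$ differ at $t$ by order $h^2$, while the $\chi^2$-divergence between the sampling densities is $O(h^{10})$.

An averaged version holds in all dimensions and needs no continuity.

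**THEOREM 3.** *Let $d\ge1$ and assume* (F) *and* (K). *Let $T$ be a compact set of regular points. With probability tending to one, for every MLE and all $h\in[n^{-1/3},\rho_0]$,*

$$\int_T|\hat f_{n,h}(t)-\tilde f_{n,h}(t)|\,dt\le C\ell^{4d}\Delta_n.$$

*In particular, this integral is $o_p((nh^{3d})^{-1/2})$ if $h\asymp n^{-\kappa}$ with $1/(3d+6)<\kappa<1/(3d)$.*

We first reduce both theorems to local bounds for $V$ and $y$.

**LEMMA 3.** *For $t\in T$ and $n^{-1/3}\le h\le\rho_0$,*

$$|\hat f_{n,h}(t)-\tilde f_{n,h}(t)|\le C\Big\{h^{-3d}\int_{R_h}V+h^{1-2d}\int_{R_h}|y|+\ell^{4d}\Delta_n\Big\}.\tag{17}$$

PROOF. On the cube of $R_h$ around $z\in\mathcal J$, put $\chi=1-g_0(z)/\hat g$. Then $|\chi|\le C(h+|y|)$. By Theorem 1(i), (5) and (11),

$$\begin{aligned}\hat f_{n,h}(t)-\tilde f_{n,h}(t)&=\int\theta y\,dz-\int\theta\,d(\mathbb G_n-G_0)\\&=\int V\,d\nu_h+\int\theta\chi y\,dz-\int\theta\chi\,d(\mathbb G_n-G_0).\end{aligned}$$

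The first two terms are bounded as in (17), because $\int y^2\le C\epsilon$.

For the third, apply Lemma 1 on each cube with $H_1=h^{2d}\theta$, $H_2=\hat g/g_0(z)$, $\Psi=H_1(1-1/H_2)$, $L=C$ and $s=n^{-1/3}/h$. This gives the bound

$$Ch^{-2d}\big\{s(h^{d+2}+\epsilon)+\ell^{3d}s^{-1/3}h^{d/3}n^{-2/3}+\ell^{3d}(ns)^{-1}\big\}.$$

Since $s^{-1/3}h^{d/3}n^{-2/3}=(n^{-2/3})^{2/3}(n^{-1/3}h^{d+1})^{1/3}$, this is at most $C\ell^{4d}\Delta_n$. □

PROOF OF THEOREM 3. A given point belongs to $R_h$ only for a set of $t\in T$ of measure $O(h^d)$. Integrate (17) over $T$, and use $\int V\le C\epsilon$ and $\int|y|\le C\epsilon^{1/2}$. □

For the rest of this section the assumptions of Theorem 2 are in force, so $\epsilon=\ell^8n^{-2/3}$.

We now introduce the sweeping operation. For $b\le\rho_0$, let $\Sigma_b$ be the union of the vertical strips $[p-b,p+b)\times\mathbb R$, $p\in t_1+\mathbb Z$. The operator $P_b$ moves a unit mass at $(p+x,x_2)\in\Sigma_b$ to the points $(p\pm b,x_2)$, in proportions $\frac12(1\pm x/b)$. It does not move mass outside $\Sigma_b$. Its adjoint $P_b^*$ replaces a function, in each strip, by the linear interpolant of its values on the two sides.

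For a function $H$, let $P_bH$ be obtained by replacing $H$ by its mean on each horizontal segment $[p-b,p+b)\times\{x_2\}$. Checking point masses shows that $F_{P_b\nu}=P_bF_\nu$. Since $P_b$ commutes with integer translations, we get

$$g_{P_b\nu}=P_bg_\nu .$$

Thus sweeping in the hidden space is an *orthogonal projection* in the observation space.

We also need a Hardy inequality. Let $H$ take values in a Hilbert space, let $\bar H_b$ be its mean on $[-b,b]$, and put $o(b)^2=b^{-1}\int_{-b}^b\|H-\bar H_b\|^2$. For $1/n\le a\le\rho\le1$,

$$\frac1a\int_{-a}^a\|H\|^2\le C\ell\int_a^\rho o(b)^2\,\frac{db}b+\frac C\rho\int_{-\rho}^\rho\|H\|^2.\tag{18}$$

Indeed, $\|\bar H_b-\bar H_{2b}\|\le Co(2b)$. Also $o(b)^2\le C\int_b^{2b}o(u)^2du/u$, because $b\,o(b)^2$ is nondecreasing. Telescoping over the $O(\ell)$ dyadic scales and applying the Cauchy–Schwarz inequality gives (18).

**LEMMA 4.** *For $\epsilon^{1/4}\le a\le\rho_0$,*

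$$\frac1a\int_{\Sigma_a}V+\int_a^{\rho_0}\Big\{\int_{\Sigma_b}P_b^*V\,d\hat\mu+\int(y-P_by)^2\Big\}\frac{db}{b^2}\le C\ell\epsilon,\tag{19}$$

$$\frac1a\int_{\Sigma_a}y^2\le C\ell^2\epsilon.\tag{20}$$

*The same bounds hold for horizontal strips.*

PROOF. Let $\epsilon^{1/4}\le b\le\rho_0$. Write $P=P_b$, $w=y-Py$ and $\nu=(I-P)(\mu_0-\hat\mu)$. Then $g_\nu=-w$, so $\int V\,d\nu=\int w/\hat g\,d\mathbb G_n$ by (5). We first prove that

$$\int V\,d\nu+c\int w^2\le Cb\epsilon.\tag{21}$$

The error of the first marginal satisfies $\int|e(x_1,M_2)|\,dx_1\le C\int|y|\le C\epsilon^{1/2}$. Testing it against trapezoids with slope $1/b$ gives $\hat\mu(\Sigma_b)\le C(b+\epsilon^{1/2}/b)\le Cb$. Furthermore, (F) implies $|g_0-Pg_0|\le Cb\,g_0$.

Split $\Sigma_b\cap S^+$ into the boundary part $E_0$, where $\gamma_2(z_2)<C_1\epsilon^{1/2}$, and the remaining part $E_1$. By (8), we can choose $C_1$ such that $g_0/2\le\hat g\le2g_0$ on $E_1$.

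Since $P\hat g\ge0$, at each observation we have

$$\frac w{\hat g}\le1+Cb\,\frac{g_0}{\hat g}\le C+Cb\,\frac{y^2}{\hat g(\hat g+g_0)}.$$

Now $G_0(E_0)\le Cb\epsilon$, and Lemma 1 with $\Psi=1$ gives $\mathbb G_n(E_0)\le Cb\epsilon$. By (7), $\int_{E_0}w/\hat g\,d\mathbb G_n\le Cb\epsilon$. By (8), also $\int_{E_0}w^2\le Cb\epsilon$.

On $E_1$ we use that $w$ has mean zero on each horizontal segment:

$$\begin{aligned}\int_{E_1}\frac w{\hat g}\,dG_0&=\int_{E_1}w\Big(\frac{g_0}{\hat g}-\frac{Pg_0}{P\hat g}\Big)=\int_{E_1}w\,\frac{(g_0-Pg_0)Py-w\,Pg_0}{\hat g\,P\hat g}\\&\le-c\int_{E_1}\frac{w^2}{g_0}+Cb^2\int_{E_1}\frac{y^2}{g_0}.\end{aligned}$$

The last term is at most $Cb^2\epsilon$, by (7).

For the empirical term, divide $E_1$ into $O(\ell)$ rectangles $E$, each of width $2b$ and height $O(\lambda)$, with $\gamma_2\asymp\lambda$ on $E$. Only mass within distance $C\lambda$ of a horizontal side of $S$ affects $\hat g$ and $w$ on $E$. Their variations on $E$ are therefore at most $C\lambda$ and $C(b\wedge\lambda)$, respectively.

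Apply Lemma 1 with $H_1=w/(b\wedge\lambda)$, $H_2=\hat g/\lambda$, $\Psi=H_1/H_2$ and $s=(b\wedge\lambda)/\lambda$. Since $s^2G_0(E)\le Cb^3$, we obtain

$$\Big|\int_{E_1}\frac w{\hat g}\,d(\mathbb G_n-G_0)\Big|\le\frac C\ell\int_{E_1}\frac{w^2}{g_0}+C\ell^7bn^{-2/3}.$$

This proves (21).

Next we evaluate $\int V\,d\nu$ in the hidden space. Since $V$ vanishes $\hat\mu$-almost everywhere,

$$\int V\,d\nu=\int_{\Sigma_b}(V-P_b^*V)\,d\mu_0+\int_{\Sigma_b}P_b^*V\,d\hat\mu.$$

In the strip around $p$ put $\bar f(x)=f_0(p,x_2)$, and define the absolutely continuous function $m(b)=b^{-1}\int_{\Sigma_b}V\bar f$. For almost all $b$,

$$\int_{\Sigma_b}(P_b^*V)\bar f=b\,\frac d{db}\{b\,m(b)\}.$$

We have $|f_0-\bar f|\le\omega\bar f$ on $\Sigma_b$, with $\omega=Cb^\alpha$. Consequently,

$$\int_{\Sigma_b}(V-P_b^*V)\,d\mu_0\ge-(1+\omega)b^2m'(b)-2\omega b\,m(b).$$

Let $N(b)\ge0$ be the expression in braces in (19). Then (21) becomes the mean value inequality

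$$m'(b)+Cb^{\alpha-1}m(b)\ge c\,b^{-2}N(b)-C\epsilon/b.$$

The function $b^{\alpha-1}$ is integrable at zero, and $m(\rho_0)\le C\epsilon$ by (7). Integration from $a$ to $\rho_0$ gives (19). Finally, (20) follows from (18) and (19). □

The next lemma passes from strips to small squares.

**LEMMA 5.** *For $t\in T$ and $\ell^An^{-1/6}\le h\le\rho_0$,*

$$\int_{R_h}(V+y^2)\le\ell^{A-1}n^{-2/3}h^2.$$

PROOF. Put $\delta=\ell^{-5}$, $\rho=\delta^{1/\alpha}$, $\epsilon_*=\ell^5(\delta^{-2}+\rho^{-1})\epsilon$, and

$$\Phi(a)=\sup_{b\in[a,\rho_0]^2}\frac1{b_1b_2}\int_{R_b}(V+y^2),\qquad a\ge\epsilon^{1/4}.$$

By Lemma 4, pairs with $\max(b_1,b_2)\ge\rho/2$ contribute at most $C\ell^2\epsilon/\rho$ to this supremum. In particular, $\Phi(\rho/2)\le\epsilon_*$. We shall prove that

$$\Phi(a)\le\delta^{30}a^4\quad\Longrightarrow\quad\Phi(a)\le\epsilon_*.\tag{22}$$

Since $\Phi(a)\le4\Phi(2a)$, induction then gives $\Phi(a)\le\epsilon_*$ whenever $\delta^{30}a^4\ge4\epsilon_*$. As $\epsilon_*\le2\ell^{23+5/\alpha}n^{-2/3}$, the lemma follows.

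So assume that $\Phi=\Phi(a)\le\delta^{30}a^4$. Near a point $p\in\mathcal I$ we use coordinates centered at $p$. Let $a\le r_i\le\rho$, and let $\varphi_i$ be Lipschitz functions vanishing outside $[-3r_i,3r_i]$. Integration by parts and (2) give

$$\Big|\int\varphi_1(x_1)\varphi_2(x_2)\,d(\hat\mu-\mu_0)\Big|=\Big|\int\varphi_1'\varphi_2'\,e\Big|\le C\|\varphi_1'\|_2\|\varphi_2'\|_2(r_1r_2\Phi)^{1/2}.\tag{23}$$

Taking trapezoids, we find $\hat\mu(R_b)\le Cb_1b_2$ for $b\in[a,\rho]^2$.

*Step 1: sweeping in both directions.* Let $b\in[a,\rho]^2$, and let $P_i$ sweep in coordinate $i$ with half-width $b_i$. Define

$$\nu_b=(I-P_1)(I-P_2)(\mu_0-\hat\mu),\qquad w_b=(I-P_1)(I-P_2)y=-g_{\nu_b}.$$

Then $w_b$ vanishes outside $R_b$ and has variation at most $Cb_1b_2$. On the rectangle of $R_b$ around $z\in\mathcal J$, the function $w_b$ is an orthogonal projection of $y$, and $|1/\hat g-1/g_0(z)|\le C\delta$ by Lemma 2. Hence

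$$-\int\frac{w_b\,y}{\hat g}\le-c\int w_b^2+C\delta\,b_1b_2\Phi .$$

We bound the empirical term in (5) by Lemma 1, with $s=b_1b_2$, $H_1=w_b/s$ and $H_2=\hat g$. The result is

$$\int V\,d\nu_b+c\int w_b^2\le Cb_1b_2(\epsilon+\delta\Phi).\tag{24}$$

*Step 2: integration over the widths.* Fix $a_1,a_2\in[a,\rho/2]$ and put $\Omega_i=\{u:a_i\le|u|<\rho\}$. For a function $H$ of one variable and $|x|<\rho$,

$$L_iH(x):=\int_{a_i}^\rho(H-P_b^*H)(x)\,\frac{db}{b^2}=\kappa_i(x)H(x)-\mathcal K_iH(x),$$

where

$$\kappa_i(x)=\frac1{|x|\vee a_i}-\frac1\rho,\qquad \mathcal K_iH(x)=\int_{\Omega_i}k(x,u)H(u)\,du,\qquad k(x,u)=\frac{1+x/u}{2u^2}\,1\{|x|<|u|\}.$$

Since $\int k(x,u)\,dx=1/|u|$, we have

$$\int_{-\rho}^\rho L_iH=\frac1{a_i}\int_{-a_i}^{a_i}H-\frac1\rho\int_{-\rho}^\rho H.\tag{25}$$

Let $L_i$, $\kappa_i$ and $\mathcal K_i$ act in coordinate $i$. Integrate (24) over $[a_1,\rho]\times[a_2,\rho]$ with weight $(b_1b_2)^{-2}$. Writing $\mathcal E$ for the resulting integral of $\int w_b^2$, we get

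$$\sum_{p\in\mathcal I}\int L_1L_2V\,d(\mu_0-\hat\mu)+c\,\mathcal E\le C\ell^2(\epsilon+\delta\Phi).\tag{26}$$

The integral belonging to $p$ extends over the square $(-\rho,\rho)^2$ around $p$. We bound it from below for a fixed $p$, and write $f=f_0(p)$.

A dyadic decomposition of this square gives

$$\int\frac{V(x)\,dx}{(|x_1|\vee a_1)(|x_2|\vee a_2)}\le C\ell^2\Phi.\tag{27}$$

On the square, $f_0=f+O(\delta)$. Apply (25) in both variables, bound the two negative terms by (19), and bound the error from replacing $f_0$ with $f$ by (27). This gives

$$\int L_1L_2V\,d\mu_0\ge\frac f{a_1a_2}\int_{|x_1|<a_1,\,|x_2|<a_2}V-\frac{C\ell\epsilon}\rho-C\delta\ell^2\Phi.\tag{28}$$

For the other half of the integral, $V=0$ almost everywhere with respect to $\hat\mu$, so

$$-\int L_1L_2V\,d\hat\mu=\int(\kappa_2\mathcal K_1V+\kappa_1\mathcal K_2V-\mathcal K_1\mathcal K_2V)\,d\hat\mu.$$

We have $\kappa_i(x)\ge1_{\Omega_i}(x)/|x|-1/\rho$. Also $\int\mathcal K_iV\,d\hat\mu\le C\ell\epsilon$ by (19). Therefore

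$$-\int L_1L_2V\,d\hat\mu\ge U_1+U_2-U_0-C\ell\epsilon/\rho,\tag{29}$$

where

$$U_1=\int_{x_2\in\Omega_2}\frac{\mathcal K_1V}{|x_2|}\,d\hat\mu,\qquad U_2=\int_{x_1\in\Omega_1}\frac{\mathcal K_2V}{|x_1|}\,d\hat\mu,\qquad U_0=\int\mathcal K_1\mathcal K_2V\,d\hat\mu .$$

The terms $U_1$ and $U_2$ come from the sides of the rectangles, and $U_0$ comes from the corners.

*Step 3: the sides compensate for the corners.* Divide $\Omega_i$ into $O(\ell/\delta)$ intervals, such that in each the ratio of the outer to the inner endpoint lies between $1+\delta$ and $(1+\delta)^2$. Let $Q=Q_1\times Q_2$ be a product of two such intervals, let $r_i$ be the distance from $Q_i$ to zero, and put

$$\eta=\Phi^{1/2}/(r_1r_2)\le\delta^{15}.$$

Each $U_j$ is an integral of $V$ over $\Omega_1\times\Omega_2$ with respect to a positive measure. Denote by $U_j(Q)$ the part in which the argument of $V$ lies in $Q$.

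The formula for $k$ shows that there are functions $k_i^\pm$, vanishing outside $[-2r_i,2r_i]$ and with Lipschitz constant $C/(\delta r_i^2)$, such that

$$0\le k_i^-\le r_i\,k(\cdot,u)\le k_i^+\quad(u\in Q_i),\qquad \int k_i^\pm=1+O(\delta).$$

Their derivatives have $L_2$-norm at most $C\delta^{-1}r_i^{-3/2}$. By (23), $\int k_1^+k_2^+\,d\hat\mu\le f+C\delta+C\delta^{-2}\eta$, and so

$$r_1r_2\,U_0(Q)\le(f+C\delta)\int_QV.\tag{30}$$

Now introduce the local marginals

$$\pi_1(dx_1)=\int k_2^-(x_2)\,\hat\mu(dx_1,dx_2),\qquad \pi_2(dx_2)=\int k_1^-(x_1)\,\hat\mu(dx_1,dx_2).$$

These are positive measures, and

$$(1+\delta)^2r_1r_2\{U_1(Q)+U_2(Q)\}\ge\int_QV\,dx_1\,\pi_2(dx_2)+\int_QV\,\pi_1(dx_1)\,dx_2.\tag{31}$$

Let $\pi_i^0$ be defined in the same way from $\mu_0$. Near $Q_i$ it has density $f+O(\delta)$. Enclose the indicator of an interval $I\subset Q_i$ between two trapezoids with ramps of length $\omega r_i$. By positivity of $\pi_i$ and (23),

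$$|(\pi_i-\pi_i^0)(I)|\le Cr_i(\omega+\delta^{-1}\omega^{-1/2}\eta)\le C\delta^{-1}\eta^{2/3}r_i,$$

where we have taken $\omega=\eta^{2/3}$.

Add the constant $(\pi_i-\pi_i^0)(Q_i)/|Q_i|=O(\delta)$ to the density of $\pi_i^0$, and call the result $q_i$. On $Q_i$ we then have

$$\pi_i=q_i\,dx_i+\pi_i^\circ,\qquad q_i=f+O(\delta).$$

The measure $\pi_i^\circ$ on $Q_i$ has mass zero and total variation at most $Cr_i$. Its distribution function is bounded by $C\delta^{-1}\eta^{2/3}r_i$.

Put $\nu^\circ=\pi_1^\circ\otimes\pi_2^\circ$. Both $V$ and $\pi_1\otimes\pi_2$ are nonnegative, so

$$\begin{aligned}0\le\int_QV\,d(\pi_1\otimes\pi_2)={}&\int_QVq_1\,dx_1\,\pi_2(dx_2)+\int_QVq_2\,\pi_1(dx_1)\,dx_2\\&-\int_QVq_1q_2+\int V\,d\nu^\circ .\end{aligned}$$

Together with (30) and (31), this gives

$$U_1(Q)+U_2(Q)-U_0(Q)\ge-\frac C{r_1r_2}\Big\{\delta\int_QV+\Big|\int V\,d\nu^\circ\Big|\Big\}.\tag{32}$$

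Both marginals of $\nu^\circ$ vanish. Hence $g_{\nu^\circ}$ is supported by four integer translates of the closure of $Q$. It has variation at most $Cr_1r_2$, and

$$|g_{\nu^\circ}|\le C\delta^{-2}\eta^{4/3}r_1r_2=C\delta^{-2}\eta^{1/3}\Phi^{1/2}\le C\delta^3\Phi^{1/2}.$$

The integral of $|y|$ over these translates is at most $Cr_1r_2\Phi^{1/2}$. So (5) and Lemma 1, with $s=r_1r_2$, yield

$$\Big|\int V\,d\nu^\circ\Big|\le Cr_1r_2(\delta^3\Phi+\epsilon).$$

Summing (32) over the $O(\ell^2/\delta^2)$ rectangles $Q$ and using (27), we obtain

$$U_1+U_2-U_0\ge-C\ell^2(\delta\Phi+\delta^{-2}\epsilon).\tag{33}$$

*Step 4: conclusion.* Combining (26), (28), (29) and (33) gives

$$\frac1{a_1a_2}\int_{R_{(a_1,a_2)}}V+\mathcal E\le C\ell^2\{\delta\Phi+(\delta^{-2}+\rho^{-1})\epsilon\}.$$

Apply (18) to $y$, first in one variable and then in the other. The terms in which a width equals $\rho$ are controlled by (19) and (20). We get

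$$\frac1{a_1a_2}\int_{R_{(a_1,a_2)}}y^2\le C\ell^2\mathcal E+C\ell^2\epsilon/\rho.$$

Taking the supremum over $a_1$ and $a_2$, we conclude that

$$\Phi\le C\ell^4\delta\,\Phi+C\ell^4(\delta^{-2}+\rho^{-1})\epsilon.$$

Since $\Phi$ is finite and $\ell^4\delta\to0$, this proves (22). □

PROOF OF THEOREM 2. By Lemma 5 and the Cauchy–Schwarz inequality, the first two terms in (17) are at most $C\ell^{A-1}n^{-2/3}h^{-4}$ and $C\ell^{A-1}n^{-1/3}h^{-1}$. The constants are uniform in $t\in T$, and the event on which we work depends neither on $t$ and $h$ nor on the choice of MLE. This proves (i).

Under the conditions of (ii), formula (14) shows that $(nh^6)^{1/2}\ell^A\Delta_n\to0$. Thus (ii) follows from (i) and Theorem 1(ii).

Finally, Taylor's formula and the symmetry of $K$ give $K_h*f_0(t)=f_0(t)+\beta h^2+o(h^2)$. Together with (ii), this yields (iii). □

## 6 Concluding remarks

For a positive Hölder density on a rectangle, the smoothed MLE has a normal limit at each regular point, for the bandwidths in Theorem 2(ii). In dimension one, maximum likelihood lowers the variance factor from $F_0(t)$ to $F_0(t)\{1-F_0(t)\}$, which amounts to subtracting a constant from the indicator $1\{z\le t\}$. Formula (13) shows that in the plane it subtracts the best additive approximation to this indicator.

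The lower bandwidth restriction is, up to logarithms, the condition that the variance of $\tilde f_{n,h}$ tends to zero. The upper restriction comes from the term containing $\int_{R_h}|y|$ in Lemma 3, and we do not claim that it is necessary. We have not tried to optimize the powers of $\log n$.

For $d\ge3$ we have proved only the averaged statement of Theorem 3. Step 3 of Lemma 5 uses the fact that two positive measures on the line with equal mass are the marginals of a positive measure in the plane. In three dimensions one would have to match two-dimensional marginals, and this is not always possible. The limit distribution of the unsmoothed bivariate MLE is also not determined by our argument.
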